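\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Prony's method for damped multivariate sums with separated frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed dimension $d$, Prony's method recovers an undamped exponential sum with $q$-separated frequencies at an order proportional to $1/q$.
Damping does not change this in one variable. We show that it does for every $d\ge2$, and by how much.
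Let $1/q\ge4$ be an integer and let the damping rates differ by at most $\beta$.
Then the least max-degree which guarantees full rank of the Vandermonde matrix is $\min\{(q+\beta)q^{-2},\,q^{-1-d/2}\}$, up to absolute constants and a factor $\log d$ in the first term.
For unrestricted damping it is therefore $q^{-1-d/2}$ up to constants independent of $d$, and it equals $\lfloor 1/(3q^2)\rfloor$ if $d=2$ and $1/q\ge12$.
The worst-case order for Prony's method with exact data exceeds this degree by at most one.
\end{abstract}

\section{Introduction}

Prony's method computes the nodes $z_j\in\C^d$ of an exponential sum $f(k)=\sum_{j=1}^M\hat f_jz_j^k$ from finitely many samples.
The number of samples it needs is governed by the least max-degree $n$ for which the Vandermonde matrix $A_n$ of the nodes has rank $M$, see \cite{KuPeRoOh16,KuMoPeOh17}.
For nodes on the torus whose frequencies have separation distance $q$, Kunis, M\"oller, Peter, and von der Ohe \cite{KuMoPeOh17} derived full rank from an Ingham inequality whenever $nq>3+2\log d$.
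Singular values for separated and for clustered nodes have since been studied in \cite{KuNaSt22,Li24,DiBa26}.

The algebraic half of \cite{KuMoPeOh17} is valid for arbitrary complex nodes, but the Ingham inequality is tied to the torus.
We therefore ask which order is needed if the exponentials are damped and still only their frequencies are known to be separated.
For $d=1$ the answer does not depend on the damping, since $M\le1/q$; condition numbers for this case are given in \cite{AuBo19}.
For $d\ge2$, deterministic identifiability conditions of a different kind are available \cite{SoDL17}.
However, the only bound in terms of $q$ that we know for arbitrary damping comes from counting nodes, cf.~\cite{KuPeRoOh16}, and asks for $n\approx q^{-d}$.

We show that the truth is neither $q^{-1}$ nor $q^{-d}$.
Let $d\ge2$, let $1/q\ge4$ be an integer, and let the damping rates differ by at most $\beta$.
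By Theorem \ref{thm:main}, the worst-case order is
\begin{equation*}
 q^{-1}\ \text{ for }\beta\le q,\qquad
 \beta q^{-2}\ \text{ for }q\le\beta\le q^{1-d/2},\qquad
 q^{-1-d/2}\ \text{ for }\beta\ge q^{1-d/2}.
\end{equation*}
Upper and lower bounds differ by a factor $\mathcal O(\log d)$ in the first two ranges and by an absolute constant in the third.
Section \ref{sec:bounded} treats bounded damping by diagonal dominance.
Sections \ref{sec:curves} and \ref{sec:arbitrary} prove that $2(n+2)q\ge(1+q)\sqrt M$ implies full rank in every dimension and for every damping.
Section \ref{sec:lower} gives matching examples and the exact bivariate threshold, and Section \ref{sec:prony} applies the results to Prony's method.

\section{Main results}

The exponent $1+d/2$ has a geometric explanation.
A minimal dependent set of $M\ll n^2$ nodes lies on an algebraic curve of degree $\delta\lesssim M/n$.
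Such a curve has real dimension two.
Once the moduli of the nodes are free, its arguments can sweep out an area of order $\delta^2$, and so it can carry about $\delta^2q^{-2}$ separated frequencies, but no more.
This leads to $nq\approx\sqrt M$, and $M$ can be as large as $q^{-d}$.

\subsection{Preliminaries}\label{sec:prelim}

We consider finite sets $X=\{z_1,\dots,z_M\}$ of nodes with coordinates
\begin{equation*}
 z_{j,s}=\e^{-2\pi(b_{j,s}+\ii t_{j,s})},\qquad s=1,\dots,d,
\end{equation*}
where $t_j\in[0,1)^d$ is the frequency and $b_j\in\R^d$ the damping rate.
We call $X$ \emph{$q$-separated} if $\|t_j-t_\ell+r\|_\infty\ge q$ for all $j\ne\ell$ and $r\in\Z^d$, and we call $\max_{j,\ell}\|b_j-b_\ell\|_\infty$ its \emph{spread}.
The Vandermonde matrix is
\begin{equation*}
 A_n:=\bigl(z_j^k\bigr)_{j=1,\dots,M,\;k\in\{0,\dots,n\}^d}.
\end{equation*}
Adding one vector to all $b_j$ only rescales its columns.
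In particular, all examples below can be moved into the open unit polydisc.

For $\beta\in[0,\infty]$, our object of study is
\begin{equation*}
 n_d(q,\beta):=\min\{n\in\N_0:\ \rank A_n=|X|\text{ for all $q$-separated $X$ of spread at most $\beta$}\}.
\end{equation*}
This number is monotone in $q$ and in $\beta$, and we take $q=1/m$ with an integer $m\ge2$ to avoid rounding.
A half-open cube of side $1/m$ then contains at most one frequency, so $M\le m^d$.
Since $\rank A_{M-1}=M$, we have $n_d(1/m,\beta)\le m^d-1$.

Let $\Pi_n$ be the space of polynomials in $Z_1,\dots,Z_d$ of degree at most $n$ in each variable, and let $V(K)\subset\C^d$ be the common zero set of a set $K$ of polynomials.
We write $U_k\subset\C^X$ for the space of restrictions of $\Pi_k$ to $X$, and set
\begin{equation*}
 h_k:=\dim U_k-\dim U_{k-1},\qquad U_{-1}:=\{0\}.
\end{equation*}
Thus $\dim U_k=\rank A_k$, $h_0=1$, and $U_{k+1}$ is spanned by products of elements of $U_k$ and $U_1$.
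We use two facts from \cite[Lem.~2.7, Thm.~2.8, Rem.~2.9]{KuMoPeOh17}, valid for any distinct nodes in $\C^d$:
\begin{align}
 \rank A_n<M\quad&\Longrightarrow\quad h_{n+1}\ge1,\label{eq:stagnation}\\
 \rank A_n=M\quad&\Longrightarrow\quad V(\ker A_{n+1})=X.\label{eq:zeros}
\end{align}

A \emph{curve} is a finite, possibly empty, union of irreducible algebraic curves in $\C^d$.
The normalization of the projective closure of an irreducible curve is a compact connected Riemann surface $\Sigma$, on which $Z_s$ is a meromorphic function of some degree $\delta_s\ge0$.
We call $\delta=\delta_1+\dots+\delta_d$ the \emph{degree} of the curve, and add degrees over components.
This is the usual degree after the Segre embedding $(\PP^1)^d\subset\PP^{2^d-1}$, under which $\dim\Pi_k|_Y$ becomes the Hilbert function of the closure of an algebraic set $Y$.
Hence $\dim\Pi_k|_Y$ grows at least quadratically if $\dim Y\ge2$, and equals $\delta k+\mathcal O(1)$ if $Y$ consists of a curve of degree $\delta$ and finitely many points.

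\subsection{Bounded damping}\label{sec:bounded}

On the torus, localized kernels and a packing argument yield diagonally dominant matrices \cite{KuPo07}.
We follow this approach with a kernel that is localized on all circles of an annulus at once.

\begin{thm}\label{thm:bounded}
For integers $d\ge1$, $m\ge2$, and for $0\le\beta<\infty$, we have
\begin{equation*}
 n_d(1/m,\beta)\le7m(1+7\beta m)\lceil\log(4d)\rceil.
\end{equation*}
\end{thm}

\begin{proof}
We may assume $b_j\in[0,\beta]^d$.
Set $N:=7m$, $L:=\lceil\log(4d)\rceil\ge2$, $R:=\max\{1,\lceil\beta N\rceil\}$, and
\begin{equation*}
 D(w):=1+w+\dots+w^{N-1},\qquad
 P(w):=\prod_{\nu=1}^R D\bigl(\e^{\pi(2\nu-1)/N}w\bigr)^L.
\end{equation*}
The degree $n$ of $P$ is at most $N(1+\beta N)L$, so it suffices to prove $\rank A_n=M$.

Let $w=\e^{y+2\pi\ii x}$ with $|y|\le\pi/N$ and $0<|x|\le\frac12$.
We have $|1-w|\ge2\e^{y/2}|\sin\pi x|\ge4\e^{y/2}|x|$ and $D(\e^y)\ge N\e^{(N-1)y/2}$, and therefore
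\begin{equation*}
 \frac{|D(w)|}{D(|w|)}\le\frac{1+\e^{Ny}}{4N\e^{Ny/2}|x|}\le\frac{\cosh(\pi/2)}{2N|x|}\le\frac1{2\e m|x|}.
\end{equation*}
Every $b\in[0,\beta]$ has distance at most $1/(2N)$ from one of the numbers $(2\nu-1)/(2N)$, $1\le\nu\le R$.
We apply the last estimate to the corresponding factor of $P$, and $|D(w)|\le D(|w|)$ to all others. This gives
\begin{equation}\label{eq:decay}
 \bigl|P(\e^{-2\pi b+2\pi\ii x})\bigr|\le P(\e^{-2\pi b})\min\bigl\{1,(2\e m|x|)^{-L}\bigr\}.
\end{equation}

The $M\times M$ matrix with entries
\begin{equation*}
 B_{j\ell}:=\prod_{s=1}^d\frac{P(z_{j,s}\,\e^{2\pi\ii t_{\ell,s}})}{P(|z_{j,s}|)}
\end{equation*}
has unit diagonal. Up to a scaling of its rows, its columns lie in $U_n$.
Fix $j$ and represent the differences $t_\ell-t_j$ modulo $\Z^d$ in $[-\frac12,\frac12)^d$.
Each cube $\frac1m(r+[-\frac12,\frac12)^d)$, $r\in\Z^d$, contains at most one of them, and the cube with $r=0$ is occupied by $\ell=j$.
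The points $x$ of such a cube satisfy $2m|x_s|\ge2|r_s|-1$, so \eqref{eq:decay} yields
\begin{equation*}
 \sum_{\ell\ne j}|B_{j\ell}|
 \le\Bigl(1+2\e^{-L}\sum_{\nu\ge1}(2\nu-1)^{-2}\Bigr)^d-1
 \le\Bigl(1+\frac{\pi^2}{16d}\Bigr)^d-1\le\e^{\pi^2/16}-1<1.
\end{equation*}
Hence $B$ is invertible and $\dim U_n=M$.
\end{proof}

\subsection{Dependent nodes lie on curves}\label{sec:curves}

Implication \eqref{eq:stagnation} concerns stagnation of the Hilbert function. We need to know what happens when its increments stagnate.
The results of this subsection use no separation and are classical in substance.
Lemma \ref{lem:generator} is a case of the theorem of Eakin and Sathaye \cite{EaSa76}.
Lemma \ref{lem:flat} is a version of a theorem of Bigatti, Geramita, and Migliore \cite{BiGeMi94}, see also \cite{Mi05}, and Corollary \ref{cor:circuit} is an analogue of a planar result of Ellia and Peskine \cite{ElPe90}.
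We give direct proofs for the max-degree.

\begin{lemma}\label{lem:generator}
If $k\ge1$ and $h_k\le k$, then $U_k=U_{k-1}+gU_{k-1}$ for some $g\in\Pi_1$.
For all $j\ge k$, multiplication by $g$ maps $U_j/U_{j-1}$ onto $U_{j+1}/U_j$. In particular, $h_k\ge h_{k+1}\ge h_{k+2}\ge\cdots$.
\end{lemma}

\begin{proof}
Choose $g\in\Pi_1$ such that $U_{k-1}+gU_{k-1}$ has maximal dimension, and suppose that a functional $F_0\ne0$ on $U_k$ vanishes on this space.
By polarization, the $k$-th powers of elements of $\Pi_1$ span $\Pi_k$. Thus $F_0(p^k)\ne0$ for some $p\in\Pi_1$.
By maximality and semicontinuity of the rank, the spaces $U_{k-1}+(g-\tau p)U_{k-1}$ have constant dimension for small $\tau\in\C$.
They are therefore annihilated by functionals $F_\tau$ with $F_\tau\to F_0$ as $\tau\to0$, and these satisfy
\begin{equation*}
 F_\tau(g^\nu p^{k-\nu})=\tau^\nu F_\tau(p^k),\qquad \nu=0,\dots,k.
\end{equation*}
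If $\sum_\nu c_\nu g^\nu p^{k-\nu}\in U_{k-1}$, then $\sum_\nu c_\nu\tau^\nu=0$ for all small $\tau$, and so all $c_\nu$ vanish.
This gives $h_k\ge k+1$, a contradiction.

Multiplying $U_k=U_{k-1}+gU_{k-1}$ repeatedly by $U_1$ yields $U_{j+1}=U_j+gU_j$ for $j\ge k$.
Together with $gU_{j-1}\subset U_j$, this proves the remaining claims.
\end{proof}

\begin{lemma}\label{lem:flat}
If $k\ge1$ and $h_k=h_{k+1}\le k$, then there is a curve $C$ of degree at most $h_k$ such that $U_{k-1}$ contains the indicator function of every node outside $C$.
\end{lemma}

\begin{proof}
We extend $U_{k+1}$ to an algebra in which the increments stay constant.
Take $g$ from Lemma \ref{lem:generator} and a complement $W_0$ of $U_{k-1}$ in $U_k$.
Since $h_k=h_{k+1}$, multiplication by $g$ is injective on $W_0$, and $W_1:=gW_0$ is a complement of $U_k$ in $U_{k+1}$.
With abstract copies $W_2,W_3,\dots$ of $W_0$, put
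\begin{equation*}
 \mathcal R:=U_{k-1}\oplus W_0\oplus W_1\oplus W_2\oplus\cdots\ \supset\ U_{k+1}.
\end{equation*}
Let $G$ be a linear operator on $\mathcal R$ which is multiplication by $g$ on $U_k$ and maps each $W_\nu$ isomorphically onto $W_{\nu+1}$.
Since $W_0\subset U_{k-1}+gU_{k-1}$, we have
\begin{equation}\label{eq:generate}
 \mathcal R=\sum_{\nu\ge0}G^\nu U_{k-1}.
\end{equation}

For $p\in\Pi_1$, define an operator $T_p$ on $\mathcal R$ by
\begin{equation*}
 T_pu:=pu\quad(u\in U_{k-1}),\qquad T_pG^\nu w:=G^\nu(pw)\quad(w\in W_0,\ \nu\ge0).
\end{equation*}
Then $T_1$ is the identity, $T_g=G$, and $T_p$ is multiplication by $p$ on $U_k$.
The last property shows $T_pG=GT_p$ on $U_{k-1}$, and on each $W_\nu$ this holds by definition.
By \eqref{eq:generate}, two operators that commute with $G$ and agree on $U_{k-1}$ are equal.
Hence all $T_p$ commute, and $T_pT_{p'}=T_{pp'}$ whenever $pp'\in\Pi_1$.
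Letting $Z_s$ act as $T_{Z_s}$ thus turns $\mathcal R$ into a module over $\C[Z]=\C[Z_1,\dots,Z_d]$ in which every $p\in\Pi_1$ acts as $T_p$.
The submodule generated by $1\in U_{k-1}$ contains $U_{k-1}$, and so equals $\mathcal R$ by \eqref{eq:generate}.
Therefore $\mathcal R\cong\C[Z]/J$ for an ideal $J$.

Let $\varrho\colon\mathcal R\to\C^X$ be the linear map with $\varrho(u)=u$ for $u\in U_{k-1}$ and $\varrho(G^\nu w)=g^\nu w$ for $w\in W_0$.
It is the identity on $U_{k+1}$ and satisfies $\varrho G=g\varrho$.
For $u\in U_{k-1}$ we get $\varrho(T_pG^\nu u)=g^\nu pu=p\,\varrho(G^\nu u)$.
So $\varrho$ is a module homomorphism with $\varrho(1)=1$, that is, the restriction of polynomials to $X$. In particular $X\subset V(J)$.

Each $T_p$ maps $\mathcal R_j:=U_{k-1}\oplus W_0\oplus\dots\oplus W_j$ into $\mathcal R_{j+1}$.
The image of $\Pi_j$ in $\C[Z]/J$ thus has dimension at most $h_kj+\mathcal O(1)$.
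Consequently, $V(J)$ consists of a curve $C$ of degree at most $h_k$ and finitely many isolated points.

If a node $z$ lies outside $C$, then $\C[Z]/J$ has a finite-dimensional direct factor supported at $z$.
Its unit $\varepsilon$ restricts to the indicator function of $z$, and the elements $G^\nu\varepsilon$, $\nu\ge0$, are linearly dependent.
On the other hand, $G$ shifts the highest nonzero $W$-component of any element outside $U_{k-1}$, so the iterates of such an element are linearly independent.
Hence $\varepsilon\in U_{k-1}$ and $\varrho(\varepsilon)=\varepsilon$.
\end{proof}

We call $X$ an \emph{$n$-circuit} if the rows of $A_n$ are linearly dependent while every proper subset of them is independent.
Every node set with $\rank A_n<M$ contains an $n$-circuit.
For an $n$-circuit there is a vector $c\in\C^M$ without zero entries such that $\sum_jc_ju(z_j)=0$ for all $u\in U_n$.
In particular, $U_n$ contains no indicator function of a node.

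\begin{corollary}\label{cor:circuit}
Let $\delta\ge1$ be an integer and let $X$ be an $n$-circuit that lies on no curve of degree less than $\delta$. Then
\begin{equation*}
 h_j\ge\min\{j+1,\ \delta,\ n+2-j\}\quad\text{for }0\le j\le n+1,\qquad\text{and}\qquad |X|\ge\delta(n+3-\delta).
\end{equation*}
\end{corollary}

\begin{proof}
Suppose that $h_j\le j$ and $h_j<\delta$. Then $j\ge1$, and Lemma \ref{lem:generator} and \eqref{eq:stagnation} give $h_j\ge\dots\ge h_{n+1}\ge1$.
If $h_k=h_{k+1}$ for some $j\le k\le n$, Lemma \ref{lem:flat} would place all of $X$ on a curve of degree less than $\delta$.
So all steps are strict and $h_j\ge n+2-j$, which proves the first claim.
For each $\nu=1,\dots,\delta$ there are thus at least $n+4-2\nu$ indices $j$ with $h_j\ge\nu$, and we obtain
$|X|\ge\sum_{j=0}^{n+1}h_j\ge\sum_{\nu=1}^\delta(n+4-2\nu)=\delta(n+3-\delta)$.
\end{proof}

\subsection{Arbitrary damping}\label{sec:arbitrary}

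We next count separated frequencies on a curve.
The estimate \eqref{eq:mean} below is the known bound for the area, with multiplicity, of the image of a plane curve under the argument map.
It goes back to work on amoebas \cite{PaRu04}, and its proof by intersecting with the conjugate curve is taken from Mikhalkin \cite{Mi14}.

\begin{lemma}\label{lem:count}
Let $m\ge2$ be an integer. A curve of degree $\delta$ contains at most
\begin{equation*}
 m\delta+\tfrac14m^2\delta(\delta-1)
\end{equation*}
nodes of a $1/m$-separated set. For $m\ge4$, this number is at most $(m\delta/2)^2$.
\end{lemma}

\begin{proof}
The bound is superadditive in $\delta$, so we may assume that the curve is irreducible. Let $\Sigma$ be its normalization.
Constant coordinates contribute neither to the degree nor to the separation, and we omit them.

For $s\ne s'$, let $\kappa_{ss'}(\theta,\theta')$ be the number of points of $\Sigma$ at which $Z_s$ and $Z_{s'}$ are finite and nonzero with arguments $\theta$ and $\theta'$. We claim that
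\begin{equation}\label{eq:mean}
 \frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\kappa_{ss'}(\theta,\theta')\,\mathrm d\theta\,\mathrm d\theta'\le\frac{\delta_s\delta_{s'}}2.
\end{equation}
The map $(Z_s,Z_{s'})$ has some degree $\mu\ge1$ onto its image.
The image is given by an irreducible polynomial $p(x,y)$ of bidegree $(\delta_{s'}/\mu,\delta_s/\mu)$, which has at least two terms.
For almost all $(\theta,\theta')$, the polynomial $p(\e^{\ii\theta}x,\e^{\ii\theta'}y)$ is therefore not proportional to the polynomial with conjugate coefficients.
The two are then coprime, and B\'ezout's theorem on $\PP^1\times\PP^1$ leaves at most $2\delta_s\delta_{s'}/\mu^2$ real zeros.
All but finitely many points of the image have $\mu$ preimages, and the exceptions affect only a null set of angles.
Separating the four sign patterns of $(x,y)$, we find that almost everywhere the values of $\kappa_{ss'}$ on $(\theta,\theta')+\{0,\pi\}^2$ sum to at most $2\delta_s\delta_{s'}$.
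This proves \eqref{eq:mean}.

For each $s$, choose an angle $\sigma_s$ and consider the $m$ open rays with arguments $\sigma_s+2\pi\nu/m$, $\nu=1,\dots,m$.
For almost every choice, they avoid the critical values of $Z_s$, its values at the nodes, and its values at the zeros and poles of the other coordinates.
Their preimage under $Z_s$ then consists of $m\delta_s$ disjoint simple arcs, each leading from a zero to a pole of $Z_s$.
Let $K$ be the total number of crossings between arcs that belong to different coordinates.
Averaging over the angles $\sigma_s$ and using \eqref{eq:mean}, we can achieve
\begin{equation*}
 K\le\frac{m^2}2\sum_{s<s'}\delta_s\delta_{s'}\le\frac{m^2}4\delta(\delta-1).
\end{equation*}

Now remove the $m\delta$ arcs, including their endpoints, from $\Sigma$ one after another.
Each arc is cut into pieces by its crossings with earlier arcs, and there are at most $m\delta+K$ pieces in total.
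Removing one piece increases the number of connected components by at most one, and the first arc does not disconnect $\Sigma$.
So at most $m\delta+K$ components remain.
On each of them, every $Z_s$ stays in one open sector of angle $2\pi/m$.
Every node on the curve has a preimage in some component, and by separation no two nodes share a component.
\end{proof}

\begin{thm}\label{thm:sqrt}
Let $m\ge4$ be an integer. For every $1/m$-separated set of $M$ nodes, in any dimension and with any damping,
\begin{equation*}
 n+2\ge\frac{m+1}2\sqrt M\qquad\text{implies}\qquad\rank A_n=M.
\end{equation*}
\end{thm}

\begin{proof}
If $\rank A_n<M$, choose an $n$-circuit with $M'\le M$ nodes and set $\delta:=\lceil2\sqrt{M'}/m\rceil$.
Since $(m(\delta-1)/2)^2<M'$, Lemma \ref{lem:count} shows that the circuit lies on no curve of degree less than $\delta$.
Corollary \ref{cor:circuit} gives
\begin{equation*}
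 n+3\le\delta+\frac{M'}\delta<1+\Bigl(\frac2m+\frac m2\Bigr)\sqrt{M'}\le1+\frac{m+1}2\sqrt M,
\end{equation*}
contrary to the assumption.
\end{proof}

\subsection{Lower bounds and the threshold}\label{sec:lower}

Our examples start from a rational plane curve on which almost every pair of arguments occurs.
We place a fine grid of arguments on it and use the $d$ coordinates to read off their digits in base $m$.

\begin{lemma}\label{lem:example}
Let $m\ge2$ and $r,a,a'\ge1$ be integers satisfying one of the conditions
\begin{enumerate}
 \item[(i)] $d\ge2r$ and $a=a'=1$,
 \item[(ii)] $d\ge2r+1$, $\gcd(a,a')=1$, and $aa'\le m$,
 \item[(iii)] $d\ge2r+2$ and $a,a'\le m$.
\end{enumerate}
Put $\delta:=(a+2a')\frac{m^r-1}{m-1}$ in case (i), and add $3$ to this value in cases (ii) and (iii).
Then there is a $1/m$-separated set of $M=aa'm^{2r}$ nodes with $\rank A_n\le\delta n+1$ for all $n$.
It contains a subset of at least $M/4$ nodes whose spread is at most $\max\{a,a'\}m^{r-1}$.
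\end{lemma}

\begin{proof}
For $\theta\notin\pi\Z$ and $\phi\notin2\pi\Z$, define $\rho>0$ and $u,v\in\C\setminus\{0\}$ by
\begin{equation*}
 \sinh(\log\rho)=-\sin\theta\,\cot\frac\phi2,\qquad u:=\rho\,\e^{\ii\theta},\qquad v:=\Bigl(\frac{1+u}{1-u}\Bigr)^2.
\end{equation*}
The number $(1+u)/(1-u)$ is a positive multiple of $1-\rho^2+2\ii\rho\sin\theta$.
The cotangent of its argument is thus $\cot(\phi/2)$, and so $\arg v=\phi$.
Call $(\theta,\phi)$ \emph{good} if $|\cos\theta|\le1/\sqrt2$ and $|\cot(\phi/2)|\le1$.
Good pairs fill a quarter of the torus of angles, and they satisfy
\begin{equation}\label{eq:moduli}
 \bigl|\log|u|\bigr|\le1,\qquad
 \bigl|\log|v|\bigr|=\Bigl|\log\frac{1+\rho^2+2\rho\cos\theta}{1+\rho^2-2\rho\cos\theta}\Bigr|\le\log(3+2\sqrt2)<2.
\end{equation}

Let $(\theta,\phi)=(\theta_0+2\pi x,\phi_0+2\pi y)$, where $x$ and $y$ run through $\frac1{am^r}\Z$ and $\frac1{a'm^r}\Z$ modulo $1$.
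By averaging, we can choose $(\theta_0,\phi_0)$ such that $u,v$ are defined for all $M$ pairs and at least $M/4$ pairs are good.
To each pair we assign the node whose first $2r$ coordinates are
\begin{equation*}
 u^{a},\,u^{am},\,\dots,\,u^{am^{r-1}},\qquad v^{a'},\,v^{a'm},\,\dots,\,v^{a'm^{r-1}}.
\end{equation*}
We append the coordinate $uv$ in case (ii) and the two coordinates $u,v$ in case (iii). All remaining coordinates equal $1$.

To check the separation, let $(x,y)\notin\Z^2$ be the difference of two grid points.
If $ax\notin\Z$, take the largest $\nu\in\{0,\dots,r-1\}$ with $am^\nu x\notin\Z$.
Then $am^\nu x\in\frac1m\Z\setminus\Z$, so the coordinate $u^{am^\nu}$ separates the two frequencies by at least $1/m$.
The case $a'y\notin\Z$ is the same.
Otherwise $x\in\frac1a\Z$ and $y\in\frac1{a'}\Z$, which cannot happen in case (i).
In case (ii), coprimality gives $x+y\in\frac1{aa'}\Z\setminus\Z$, and the coordinate $uv$ separates.
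In case (iii), one of the coordinates $u,v$ does.

On the nodes, each monomial in $\Pi_n$ has the form $u^\lambda v^\mu$ with $0\le\lambda\le nE$ and $0\le\mu\le nE'$.
Here $E$ and $E'$ are the sums of the exponents of $u$ and of $v$ over all coordinates, so that $E+2E'=\delta$.
After multiplication by the nonzero factor $(1-u)^{2nE'}$, all these functions are polynomials in $u$ of degree at most $\delta n$.
Hence $\rank A_n\le\delta n+1$.

Finally, \eqref{eq:moduli} gives $2\pi\|b_j\|_\infty\le3\max\{a,a'\}m^{r-1}$ for the nodes of good pairs. This bounds their spread as claimed.
\end{proof}

\begin{thm}\label{thm:main}
For integers $d\ge2$, $m\ge4$, and for all $\beta\in[0,\infty]$, we have
\begin{equation*}
 \frac1{500}\min\bigl\{m+\beta m^2,\ m^{1+d/2}\bigr\}\le n_d(1/m,\beta)
 \le\min\Bigl\{49\lceil\log(4d)\rceil(m+\beta m^2),\ \frac58m^{1+d/2}\Bigr\}.
\end{equation*}
\end{thm}

\begin{proof}
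The upper bound follows from Theorem \ref{thm:bounded} and from Theorem \ref{thm:sqrt} with $M\le m^d$.
For the lower bound, set $Q:=\min\{\beta m,m^{d/2}\}$. It suffices to show $n_d(1/m,\beta)\ge m(1+Q)/500$.
If $Q<8$, this follows from $n_d(1/m,0)\ge m-1$, which is seen from $m$ equispaced nodes that differ in one coordinate only.
For $Q\ge8$, it is enough to prove $n_d(1/m,\beta)\ge mQ/432$.

First let $Q\ge\max\{8,m\}$. Write $Q=\alpha m^r$ with an integer $r\ge1$ and $1\le\alpha<m$, and choose
\begin{equation}\label{eq:choice}
 a:=\lfloor\alpha\rfloor\ge\alpha/2,\qquad a':=\max\{1,a-1\}\ge\alpha/3.
\end{equation}
From $Q\le m^{d/2}$ we get $d\ge2r$, with $\alpha=1$ if $d=2r$ and $\alpha^2\le m$ if $d=2r+1$.
Thus Lemma \ref{lem:example} applies, with $M\ge Q^2/6$ and $\delta\le6am^{r-1}+3\le9Q/m$.
Its subset has at least $Q^2/24$ nodes and spread at most $Q/m\le\beta$. Hence
\begin{equation*}
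 n_d(1/m,\beta)\ge\frac{Q^2/24-1}{\delta}\ge\frac{Q^2}{48}\cdot\frac m{9Q}=\frac{mQ}{432}.
\end{equation*}

For the remaining range $8\le Q<m$, we use
\begin{equation}\label{eq:roots}
 n_d(q/N,\beta/N)\ge N\,n_d(q,\beta),\qquad N\in\N.
\end{equation}
To see this, let $n=n_d(q,\beta)\ge1$, and take a $q$-separated set of spread at most $\beta$ with a nontrivial relation $\sum_jc_jz_j^k=0$ for $k\in\{0,\dots,n-1\}^d$.
Replace each $z_j$ by its $N^d$ coordinatewise $N$-th roots, all with coefficient $c_j$.
The new set is $q/N$-separated and has spread at most $\beta/N$.
Its $k$-th moment equals $N^d\sum_jc_jz_j^{k/N}$ if $k\in N\Z^d$ and vanishes otherwise.
So it vanishes for all $k\in\{0,\dots,Nn-1\}^d$, and \eqref{eq:roots} follows.

Now put $m_0:=\lfloor Q/2\rfloor\ge\max\{4,Q/3\}$ and $N:=\lfloor m/m_0\rfloor\ge m/(2m_0)$.
Then $Nm_0\le m$ and $1/N\le Q/m\le\beta$.
Lemma \ref{lem:example}\,(i) with $r=1$ and $m_0$ in place of $m$ gives $n_d(1/m_0,1)\ge(m_0^2/4-1)/3\ge m_0^2/16$.
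By monotonicity and \eqref{eq:roots},
\begin{equation*}
 n_d(1/m,\beta)\ge n_d\Bigl(\frac1{Nm_0},\frac1N\Bigr)\ge\frac{Nm_0^2}{16}\ge\frac{mQ}{96}.\qedhere
\end{equation*}
\end{proof}

In two variables and for unrestricted damping, the simplest example is exactly extremal once $m\ge12$.

\begin{thm}\label{thm:two}
For every integer $m\ge12$, we have $n_2(1/m,\infty)=\lfloor m^2/3\rfloor$.
\end{thm}

\begin{proof}
Since $m^2\equiv0$ or $1$ modulo $3$, the number $n:=\lfloor m^2/3\rfloor$ is the least integer with $3n+1\ge m^2$.
Lemma \ref{lem:example}\,(i) with $r=1$ therefore gives $n_2(1/m,\infty)\ge n$.

Conversely, suppose that there is a $1/m$-separated $n$-circuit $X$, necessarily with $M\le m^2$ nodes.
Corollary \ref{cor:circuit} with $\delta=1$ gives $M\ge n+2>m$. By Lemma \ref{lem:count}, $X$ lies on no curve of degree one.
The corollary with $\delta=2$ now gives
\begin{equation*}
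 M\ge2(n+1)>\tfrac23m^2\ge2m+\tfrac12m^2,
\end{equation*}
so $X$ lies on no curve of degree two either.
In particular, no nonzero polynomial in $\Pi_1$ vanishes on $X$, whence $\dim U_1=4$ and $h_1=3$.
The corollary with $\delta=3$ yields $h_j\ge3$ for $2\le j\le n-1$, and thus $\dim U_{n-1}\ge3n-2$.
Let $c$ be the relation of the circuit. Since it has no zero entry, the vectors $(c_jp(z_j))_j$, $p\in\Pi_1$, form a four-dimensional space, and they annihilate $U_{n-1}$.
Hence $M\ge3n+2>m^2$, a contradiction.
\end{proof}

\begin{remark}
For unrestricted damping, the constants are much closer than Theorem \ref{thm:main} suggests.
For even $d$, Lemma \ref{lem:example}\,(i) gives $n_d(1/m,\infty)\ge\frac13(m-1)(m^{d/2}+1)$.
For odd $d\ge3$, case (ii) with $r=(d-1)/2$, $a=2a'+1$, and $a'$ maximal gives $n_d(1/m,\infty)\ge(8^{-1/2}-o(1))m^{1+d/2}$ as $m\to\infty$.
With Theorem \ref{thm:sqrt}, we obtain for every fixed $d\ge2$
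\begin{equation*}
 \tfrac13-o(1)\le m^{-1-d/2}\,n_d(1/m,\infty)\le\tfrac12+o(1),
\end{equation*}
see also Table \ref{tab:values}.

Moreover, Theorem \ref{thm:sqrt} is sharp up to an absolute constant whenever $m^2\le M\le m^d$.
Indeed, the choice \eqref{eq:choice} with $Q=\sqrt M$ yields a set of at most $M$ nodes for which full rank requires $n\ge(M/6-1)m/(9\sqrt M)\ge m\sqrt M/90$.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{|l|rrr|}
\hline
 & $d=2$ & $d=3$ & $d=4$\\
\hline
no damping, sufficient & $142$ & $174$ & $202$\\
arbitrary damping, necessary in the worst case & $3\,333$ & $30\,938$ & $330\,033$\\
arbitrary damping, sufficient & $3\,333$ & $50\,498$ & $504\,998$\\
counting bound $q^{-d}-1$ & $9\,999$ & $999\,999$ & $99\,999\,999$\\
\hline
\end{tabular}
\caption{Orders $n$ for full rank at $q=1/100$. The first row uses even $n$ with $nq>\sqrt d$, see \cite[Rem.~2.6]{KuMoPeOh17}. The lower bound for $d=3$ uses Lemma \ref{lem:example}\,(ii) with $a=11$, $a'=9$.}
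\label{tab:values}
\end{table}

\subsection{Prony's method}\label{sec:prony}

Fix $q=1/m$ and $\beta\in[0,\infty]$.
We call $f(k)=\sum_{j=1}^M\hat f_jz_j^k$, with all $\hat f_j\ne0$, \emph{admissible} if its node set $X$ is $q$-separated and has spread at most $\beta$.
As usual for damped sums, we sample at $k\in\{0,\dots,2n\}^d$ and form the Hankel matrix
\begin{equation*}
 H_n:=\bigl(f(k+\ell)\bigr)_{k,\ell\in\{0,\dots,n\}^d}=A_n^\top\operatorname{diag}(\hat f_j)\,A_n.
\end{equation*}
Prony's method reads $\ker H_n$ as a subspace of $\Pi_n$ and returns $V(\ker H_n)$.

\begin{corollary}\label{cor:prony}
If $n>n_d(q,\beta)$, then $V(\ker H_n)=X$ for every admissible sum.
If $n<n_d(q,\beta)$, then $V(\ker H_n)\ne X$ for some admissible sum.
If $2n<n_d(q,\beta)$, then two admissible sums with disjoint node sets agree on $\{0,\dots,2n\}^d$.
\end{corollary}

\begin{proof}
If $\rank A_n=M$, then $A_n^\top\operatorname{diag}(\hat f_j)$ is injective and $\ker H_n=\ker A_n$.
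For $n>n_d(q,\beta)$ we even have $\rank A_{n-1}=M$, so the first claim follows from \eqref{eq:zeros}.

For the second claim, take a $q$-separated $n$-circuit of spread at most $\beta$ and delete one node.
The remaining rows are independent, so $\ker H_n=\ker A_n$ for any sum with these nodes.
Every polynomial in this kernel also vanishes at the deleted node.

For the third claim, take such a $2n$-circuit and move one term of its relation to the other side.
\end{proof}

By the last statement, the growth rates of Theorem \ref{thm:main} cannot be improved by any other method that samples on a cube of consecutive integers.

\section{Summary}

In two or more variables, damping changes how far separated frequencies guarantee recovery from exact samples.
For fixed $d\ge2$, the worst-case order grows from $q^{-1}$ through $\beta q^{-2}$ and saturates at $q^{-1-d/2}$.
For integers $1/q\ge4$, the saturated value is determined up to constants independent of the dimension, and for $d=2$ and $1/q\ge12$ the rank threshold is known exactly.
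We have not decided whether the factor $\log d$ for bounded damping is necessary, nor found the asymptotic constant for $d\ge3$.

\end{document}
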